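# DETOUR: A Dimension Threshold for Adapter Caching and Routing under Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server keeps $K$ of its $N$ LoRA adapters resident. It pays $\gamma$ for each admission and up to $p$ for each request served by a non-resident adapter. Adapter quality is linear in a $d$-dimensional context, so one adapter can stand in for another. We ask how this substitution affects the regret against the best fixed cache on arbitrary request sequences, and find a threshold between $d=3$ and $d=4$.

For $d\in\{2,3\}$ and known qualities, the minimax regret is $\widetilde\Theta(\sqrt{\gamma KT\min\{p,K^{-2/(d-1)}\}})$. It is never worse than in ordinary caching, and for a fixed penalty it does not grow with $K$. For every $d\ge4$ and small $p$, there are libraries with regret $\widetilde\Omega(K^{3/4}\sqrt{\gamma pT})$. The exponent $3/4$ is exact when there are $O(K)$ request types. Bandit feedback adds the usual routing term to the bounds in terms of $p$. The upper bounds combine a decomposition over timescales with planar separators. The lower bound forces every good cache to encode a probabilistically checkable proof.

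## 1 Introduction

Li and Li [1] model LoRA serving as a contextual bandit on top of a cache. A slow controller chooses the resident adapters, and a fast router may use any adapter, paying a penalty if it is not resident. For i.i.d. contexts satisfying a cacheability condition, they prove regret $\widetilde O(d\sqrt{NT}+\sqrt{KT})$. For arbitrary contexts their bound has a linear cache term, which they describe as intrinsic.

If the sequence is fixed in advance and the controller may randomize, the linear term is avoidable. With known qualities, treating each cache as an expert gives regret $O(K\sqrt{\gamma pT\log N})$ [2, 3]. In ordinary caching, where each request names one item, the regret grows only as $\sqrt K$ [5, 6]. The two settings differ by substitution, and in the model of [1] the possible patterns of substitution are governed by the context dimension.

> *In how many context dimensions is an adapter cache as easy to learn as an ordinary cache?*

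The answer is three. In $\mathbb R^3$, the regions served by the resident adapters form a planar map, so a cache can be revised one piece at a time. In $\mathbb R^4$, any two adapters can be jointly best for some request. Requests can then tie the slots together so tightly that every useful revision replaces a large part of the cache.

The table gives the regret in units of $\sqrt{\gamma pT}$, for small $p$ and up to logarithms. The best earlier bounds we know are $K^{1/2}$ from below and $K$ from above.

| Setting | Minimax regret |
|---|---|
| $d=2,3$, any contexts | $K^{1/2}$ |
| $d\ge4$, $O(K)$ request types | $K^{3/4}$ |
| $d\ge4$, any contexts | between $K^{3/4}$ and $K$ |

We make three contributions.

- We determine the minimax regret for $d\le3$, up to logarithms, for every penalty $p\le\gamma$ (Theorem 1).
- We show that every $d\ge4$ is polynomially harder, and we find the exact exponent for $O(K)$ request types (Theorem 2).
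- We extend the upper bounds to bandit feedback. For $d\le3$, the i.i.d. rate of [1] then holds with no distributional or cacheability assumption (Theorem 3).

The results are information-theoretic. Our policies are not computationally efficient, and we report no experiments.

## 2 System Model

We use the model of [1] and let the controller choose when to update. There are $N$ adapters and $2\le K\le N$ slots. Before round $t$, the controller fixes a cache $C_t$ with $|C_t|\le K$. A context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ then arrives, and the router selects an adapter $a_t$.

**Reward model.** Adapter $a$ has a parameter $\theta_a$ with $\|\theta_a\|_2\le1$ and a known cold-path penalty $p_a=\alpha\lambda_a\le p$. Its mean reward is
$$\mu(a;C;x)=\langle\theta_a,x\rangle-p_a\mathbf 1\{a\notin C\}.$$
Each admission costs $\gamma$. We assume $p\le\gamma$. Otherwise the upper bounds hold with $\gamma$ replaced by $p$.

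**Benchmark and regret.** The horizon is known and the contexts are fixed in advance. The regret is
$$\mathrm{Regret}(T)=\max_{|C|=K}\sum_t\max_a\mu(a;C;x_t)-\sum_t\mu(a_t;C_t;x_t)+\gamma\sum_{t\ge2}|C_t\setminus C_{t-1}|.$$
For a given library, let $\mathcal R(T)$ be the minimax expected regret of randomized policies that know the $\theta_a$. This isolates the cache term. Such a policy routes optimally, so its loss on $x$ is
$$\ell_x(C)=\max_a\langle\theta_a,x\rangle-\max_a\mu(a;C;x)\in[0,p].\tag{1}$$
We say there are $Q$ *request types* if all contexts lie in a known set of size $Q$.

**Conventions.** The dimension $d$ is fixed, and $\varepsilon_d=\min\{p,K^{-2/(d-1)}\}$. The notation $\widetilde O$ hides powers of $\log(NT)$, and $\widetilde\Omega$ hides powers of $\log K$. *Large $T$* means that $T$ exceeds a fixed polynomial in $N$, $\gamma$, $1/p$ and the noise level. Lower bounds assume that $K$ exceeds a constant.

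## 3 Algorithms

### 3.1 DETOUR: A Home Cache with Temporary Changes

First suppose that the request sequence is drawn from a known prior. DETOUR keeps a *home cache* that changes only between epochs of length $H_\star$. Within an epoch, it leaves home whenever this pays in expectation.

**Algorithm 1 (DETOUR).** In epoch $b=1,2,\dots$:

1. For each cache $C$ of size $K$, compute $Y_b(C)$. This is the least expected cost, given the past, of a rule that starts and ends the epoch at $C$. Cost includes losses and admissions.
2. Set $q_b(C)\propto\exp(-\eta\sum_{b'\le b}Y_{b'}(C))$.
3. Draw the home cache from $q_b$, maximally coupled with the previous home cache.
4. Follow the optimal rule for that cache.

After discretization the game is finite. By the minimax theorem, a bound that holds for every prior is attained on every sequence by a single randomized policy. We call that policy DETOUR as well.

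### 3.2 DETOUR+: Unknown Qualities

Under bandit feedback, the router observes only $\langle\theta_{a_t},x_t\rangle+\eta_t(a_t)$. We assume the noise variables are independent and $\sigma$-sub-Gaussian. Optimistic estimates depend on earlier caches, whereas DETOUR needs a sequence that does not react to its coins. DETOUR+ therefore freezes the reactive part of the estimates for long periods.

**Algorithm 2 (DETOUR+).** Use periods of $\lceil T^{3/5}\rceil$ rounds.

1. Let $V'_a=I+\sum x_sx_s^\top$, summed over earlier probes of $a$. If $\|x_t\|_{(V'_a)^{-1}}>T^{-1/5}$ for some $a$, *probe* the first such adapter and report zero loss to DETOUR.
2. Otherwise, let $U_t(a)$ be the smaller of two LinUCB indices. One uses all probes so far, and the other uses all data from before the current period.
3. Route to $\arg\max_a[U_t(a)-p_a\mathbf 1\{a\notin C_t\}]$. Report the loss (1), with $U_t(a)$ in place of $\langle\theta_a,x_t\rangle$.
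4. At the start of each period, redraw the cache from DETOUR's current law.

## 4 Regret Analysis

### 4.1 Two and Three Dimensions

**Theorem 1.** *Let $d\in\{2,3\}$ and let $T$ be large. Every library satisfies*
$$\mathcal R(T)=\widetilde O\big(\sqrt{\gamma\varepsilon_dKT}\big).$$
*Some library with $2K$ adapters, all with penalty $p$, satisfies $\mathcal R(T)=\Omega(\sqrt{\gamma\varepsilon_dKT})$.*

**Implications.** For small penalties, the dependence on $K$ is that of ordinary caching. For a fixed penalty, the regret is $\widetilde\Theta(\sqrt{\gamma T})$ when $d=3$ and $\widetilde\Theta(\sqrt{\gamma T/K})$ when $d=2$. In the plane, a larger cache is easier to learn.

**Proof sketch.** We split the comparator's loss into one martingale for each timescale $H$. Over $H$ rounds, an extra slot can be obtained at a price $\rho\approx\varepsilon_dH/K$. We cut the comparator's planar map recursively. Each cut takes $\widetilde O(u)$ bits to describe and duplicates a $1/u$ fraction of the adapters.

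Each piece is either nearly optimal for the coming block or can be improved by a detour. The tolerances of the pieces sum to $\widetilde O(\gamma K+\rho K/u)$. Taking $u\approx1+\rho/\gamma$ gives the same bound at every timescale.

### 4.2 Four or More Dimensions

**Theorem 2.** *Let $T$ be large.*

*(a) There is an absolute constant $c_\star$ with the following property. For every $d\ge4$, some library with $O(K)$ adapters, all with penalty $p$, and $O(K)$ request types satisfies*
$$\mathcal R(T)=\widetilde\Omega\Big(K^{3/4}\sqrt{\gamma T\min\{p,K^{-c_\star/d}\}}\Big).$$

*(b) For every $d\ge2$, every library with $Q\le K^2$ request types satisfies*
$$\mathcal R(T)=\widetilde O\big(K^{1/2}Q^{1/4}\sqrt{\gamma\varepsilon_dT}\big).$$

**Implications.** With $O(K)$ types and $p\le K^{-c_\star/d}$, the two bounds match. With constant $p$ and $\gamma$, both exponents are $3/4-O(1/d)$. So in a sufficiently large fixed dimension, the rate $\widetilde O(d\sqrt{NT}+\sqrt{KT})$ cannot extend to arbitrary contexts, even with known qualities.

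**Proof sketch.** Changing the home cache costs about $\gamma K^{3/2}\sqrt{T/H_\star}$ in regret. Within an epoch, detours absorb every unusually costly request type, and the rest contributes about $p\sqrt{H_\star TQ/K}$. Balancing the two terms gives (b).

For (a), each epoch rewards one Fourier coefficient of a sign vector stored in the cache. Other requests verify that the vector has a flat spectrum and is stored with its error-correcting encoding. A policy can gain only about $K^{-1/2}$ of the penalty per round, and must replace $\widetilde\Omega(K)$ adapters to do so. It therefore gains nothing from epochs of length about $\gamma K^{3/2}/p$. The comparator still gains from the fluctuations of all the coefficients.

### 4.3 Bandit Feedback

**Theorem 3.** *For $d\le3$ and large $T$, DETOUR+ satisfies*
$$\mathbb E\,\mathrm{Regret}(T)=\widetilde O\big((1+\sigma)\sqrt{NT}+\sqrt{\gamma pKT}\big).$$
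*For any $d$ and $Q\le K^2$ request types, the same holds with second term $K^{1/2}Q^{1/4}\sqrt{\gamma pT}$.*

The lower bounds above apply to bandit feedback as well, since they hold when the qualities are known.

## 5 Related Work

**Caching and switching costs.** Lazy expert algorithms [2, 3] give the generic upper bound, and [4] studies limited switching in detail. Regret bounds for ordinary caching appear in [5, 6]. Online clustering with movement costs has been studied through approximate regret [7] and competitive analysis [8]. Our slow controller is a lookahead version of exponential weights, in the spirit of [9]. Bounding regret through a worst-case prior follows [10].

**Low-dimensional geometry.** The closest analogue of our threshold concerns running time: planar $k$-median can be solved in time $n^{O(\sqrt k)}$, while slightly higher dimensions are conditionally much harder [11]. Cheap balanced cuts were developed for approximation schemes [12, 13], and Lemma 8 is a variant of that technique. Bounding the price of a slot by a removal argument is familiar in quantization [18]. The paired construction behind the lower bound of Theorem 1 adapts [17]. The i.i.d. rate for $k$-means is determined in [19].

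**Proof systems.** The lower bound of Theorem 2 uses Dinur's quasilinear assignment tester [20], which builds on [21]. It also uses expander degree reduction [22] and a conflict graph in the style of [23].

## 6 Conclusion

Substitution between adapters costs at most logarithmic factors in three context dimensions and a polynomial factor in four. With $O(K)$ request types and small penalties, the exponent of $K$ jumps from $1/2$ to exactly $3/4$. For $d\ge4$, we have not determined the exponent for unrestricted contexts, which lies in $[3/4,1]$, nor the exact exponent for a fixed penalty.

## A Notation and Supporting Lemmas

We analyze a finite *cache game*. A request $\omega$ has a position in a finite set $\mathcal X$ and losses $0\le\ell_\omega(a)\le\ell_\omega(\emptyset)\le p$. For nonempty $A$, put $\ell_\omega(A)=\min_{a\in A}\ell_\omega(a)$. The loss (1) has this form. There are finitely many requests, including a null one. The policy sees each request after choosing its cache.

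For a measure $\nu$ on requests, $|\nu|$ is its mass and $L_\nu(A)=\int\ell_\omega(A)\,d\nu$. A superscript restricts the integral to a set of positions.

A *plan* $\pi$ is a cache $C^\pi$ of size $K$ together with a map $\pi:\mathcal X\to C^\pi$. Its loss on a request at position $x$ is $\ell_\omega(\pi(x))$. We compete with a finite family $\Pi$ of plans. The gain from the best detour is
$$G_\nu(\pi)=L_\nu(\pi)-\min_{|C|=K}\big[L_\nu(C)+2\gamma|C\setminus C^\pi|\big]\in[0,p|\nu|].$$

Fix $\varepsilon\le p$ with the following property.

**(P)** For every $\nu$ and every $A$ with $|A|>K$, some $a\in A$ has $L_\nu(A\setminus a)\le L_\nu(A)+\varepsilon|\nu|/K$.

Call a request sequence *admissible* if some plan has total loss at most $\varepsilon T$.

**Lemma 4 (Price of a slot).**

*(i) Property (P) holds with $\varepsilon=p$. For the losses (1), it holds with some $\varepsilon=\Theta(\varepsilon_d)$, and some cache has loss at most $\varepsilon$ on every context.*

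*(ii) With $\rho=\varepsilon|\nu|/K$, every set $A$ satisfies*
$$G_\nu(\pi)\ge L_\nu(\pi)-L_\nu(A)-2\gamma|A\setminus C^\pi|-\rho(|A|-K)_+.$$

*Proof.* (i) On each request, at most one member of $A$ has a positive removal cost. This gives (P) with $\varepsilon=p$.

By [16] and Carathéodory's theorem, every finite set $A$ in the unit ball has a subset $A'$ of size at most $K/2$ with
$$\max_{a\in A}\langle\theta_a,x\rangle-\max_{a\in A'}\langle\theta_a,x\rangle\le c_dK^{-2/(d-1)}\quad\text{for all }\|x\|_2\le1.$$
The removal costs of the members of $A\setminus A'$ therefore sum to at most $c_dK^{-2/(d-1)}|\nu|$, and there are at least $K/2$ of them. Take $\varepsilon=\min\{p,2c_dK^{-2/(d-1)}\}$. Applying the same fact to the whole library gives the required cache.

(ii) Shrink $A$ to size $K$ using (P), or pad it with members of $C^\pi$. ∎

**Lemma 5 (Maximal inequality).** *Consider $n$ adapted sequences $(y_i)$, each with values in its own interval $[0,c]$, and let $0<\lambda\le1/2$. There is a random $\Xi\ge0$ with $\mathbb E\Xi\le\log(3n)$ such that every sequence satisfies*
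$$\Big|\sum_i(y_i-\mathbb E_{i-1}y_i)\Big|\le2\lambda\sum_iy_i+2c\,\Xi/\lambda.$$

*Proof.* Let $S=\sum_i(y_i-\mathbb E_{i-1}y_i)$. We have $e^s\le1+s+s^2$ for $|s|\le1$, and $\mathrm{Var}_{i-1}(y_i)\le c\,\mathbb E_{i-1}y_i$. Hence
$$\mathbb E\exp\Big[\tfrac\lambda c\Big(\pm S-\lambda\sum_i\mathbb E_{i-1}y_i\Big)\Big]\le1.$$
Let $\Xi$ be the maximum of zero and these $2n$ exponents. Then $\mathbb Ee^\Xi\le3n$, and $|S|\le\lambda\sum_iy_i+\lambda|S|+c\Xi/\lambda$. ∎

The next definition describes a plan's loss by a few simple terms, up to an error that a detour can recover.

**Definition.** An *$H$-sketch* with parameters $(h,W,\kappa)$, where $h,\kappa\ge1$, consists of three things:

- a function $f_0$ on measures of mass $H$;
- a dictionary of at most $e^h$ functions $f$ on such measures, with bounds $|f|\le c_f$;
- for each plan $\pi$, a list $\mathcal D_\pi$ from the dictionary with $\sum_{f\in\mathcal D_\pi}c_f\le W$.

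For every $\pi$ and every $\nu$ of mass $H$, they must satisfy
$$\Big|L_\nu(\pi)-f_0(\nu)-\sum_{f\in\mathcal D_\pi}f(\nu)\Big|\le\kappa G_\nu(\pi),\qquad\sum_{f\in\mathcal D_\pi}|f(\nu)|\le\kappa L_\nu(\pi).\tag{2}$$

**Lemma 6 (Regret from sketches).** *Let $H_\star=2^m$ and $T\ge pH_\star\log(3|\Pi|)/\varepsilon$. Suppose each power of two $H\le H_\star$ has an $H$-sketch with parameters $(h_H,W_H,\kappa)$. On every admissible sequence, DETOUR's expected cost exceeds the best plan's loss by at most a constant times*
$$\gamma K\sqrt{\frac{KT\log N}{H_\star}}+\sum_H\Big(\sqrt{h_HW_H\min\{W_HT/H,\ \kappa\varepsilon T\}}+h_HW_H\Big)+\kappa^2(m+1)^2pH_\star\log|\Pi|.$$

*Proof.* Pad with null requests so that $H_\star$ divides $T$. By the minimax theorem, it suffices to treat a known prior on admissible sequences. Let $\pi^\star$ be the best plan in hindsight.

*Step 1 (Home cache).* Put $\Psi_b=-\eta^{-1}\log\operatorname{avg}_C\exp(-\eta\sum_{b'\le b}Y_{b'}(C))$. Then
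$$\Psi_b-\Psi_{b-1}=\langle q_b,Y_b\rangle+\eta^{-1}\mathrm{KL}(q_b\|q_{b-1}).$$
Moving home costs at most $\gamma K\,\mathrm{TV}(q_b,q_{b-1})$ in expectation. By Pinsker's inequality, this is at most $\eta^{-1}\mathrm{KL}(q_b\|q_{b-1})+\eta\gamma^2K^2/8$. The last value of $\Psi$ is at most $\min_C\sum_bY_b(C)+K\log N/\eta$. Optimizing $\eta$ bounds the expected cost by
$$\mathbb E\sum_bY_b(C^{\pi^\star})+\gamma K\sqrt{KT\log N/H_\star}.$$

*Step 2 (Timescales).* For a dyadic time block, its *forecast* is the conditional expectation of its counting measure of requests, given all earlier requests. Let $\nu_b$ be the forecast of epoch $b$. Define $m+1$ *levels*, each an adapted sequence of measures $\zeta_i$.

- At level 0, $\zeta_i$ is the unit mass at request $i$, and $\mathbb E_{i-1}$ conditions on earlier requests.
- At level $j\ge1$, $\zeta_i$ is the forecast of the second half of the $i$th block of length $2^j$. Here $\mathbb E_{i-1}$ conditions on the requests before that whole block.

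Telescoping the forecasts gives, for every plan,
$$\sum_t\ell_{\omega_t}(\pi)=\sum_bL_{\nu_b}(\pi)+\sum_{\text{levels}}\sum_i\big(L_{\zeta_i}(\pi)-\mathbb E_{i-1}L_{\zeta_i}(\pi)\big).$$

For a given level, let $\widehat G_b(\pi)$ be the expectation of $\sum_{i\in b}G_{\zeta_i}(\pi)$ given the requests before epoch $b$. We claim that
$$Y_b(C^\pi)\le L_{\nu_b}(\pi)-\widehat G_b(\pi).$$
At a level $j\ge1$, use the rule that moves to the minimizer defining $G_{\zeta_i}(\pi)$ for each second half, and then returns. At level 0, that minimizer is $C^\pi$ because $2\gamma\ge p$, so staying at home suffices.

Average this inequality over the levels. It remains to bound, for each level, the expectation of
$$\sum_i\big(\mathbb E_{i-1}L_{\zeta_i}-L_{\zeta_i}\big)(\pi^\star)-\frac1{m+1}\sum_b\widehat G_b(\pi^\star).\tag{3}$$
Let $H$ be the mass of the $\zeta_i$, and expand $L_{\zeta_i}$ by the $H$-sketch. The term $f_0$ does not depend on the plan, so it contributes zero in expectation.

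*Step 3 (Sketch error).* Let $z_i(\pi)$ be the quantity inside the first absolute value in (2). Put $Z_b=\sum_{i\in b}(\mathbb E_{i-1}z_i-z_i)$ and $R=2\kappa pH_\star$. Given the requests before epoch $b$, the variable $Z_b$ is centered, $|Z_b|\le R$, and $\mathbb EZ_b^2\le2\kappa R\,\widehat G_b$.

With $\lambda_0=1/(2\kappa R(m+1))$, it follows that
$$\exp\Big[\lambda_0\sum_b\Big(Z_b-\frac{\widehat G_b}{m+1}\Big)\Big]$$
has expectation at most one for each plan. Taking the maximum over $\Pi$, the sketch error and the negative term in (3) together contribute at most $\log|\Pi|/\lambda_0$.

*Step 4 (Dictionary).* Apply Lemma 5 to the positive and negative parts of all dictionary functions. Their contribution to (3) is at most $2\lambda V+4W_H(h_H+2)/\lambda$, where
$$V=\mathbb E\sum_i\sum_{f\in\mathcal D_{\pi^\star}}|f(\zeta_i)|.$$
Clearly $V\le W_HT/H$. By (2), also $V\le\kappa\,\mathbb E\sum_iL_{\zeta_i}(\pi^\star)$.

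Apply Lemma 5 with $\lambda=1/2$ to the realized losses of all plans on the blocks of this level. This gives
$$\mathbb E\sum_iL_{\zeta_i}(\pi^\star)\le2\varepsilon T+4pH\log(3|\Pi|)\le6\varepsilon T.$$
Optimize $\lambda\in(0,1/2]$ and sum over the levels. ∎

## B Proof of the Upper Bounds in Theorems 1 and 2

Throughout, $\rho=\varepsilon H/K$. The sketches use only (P) and allow arbitrary loss vectors. Appendix D relies on this.

### B.1 Finitely Many Request Types

Let $\mathcal X$ be the set of $Q$ types, and let $\Pi$ contain all plans.

**Lemma 7 (Sketch by types).** *There is an $H$-sketch with $h=O(\log(NQ))$, $W=Q(\rho+2\gamma)$ and $\kappa=1$.*

*Proof.* Let $b_x$ minimize $L^x_\nu(b)$ over adapters $b$. Put
$$f_0=\sum_xL_\nu^x(b_x),\qquad f_{x,a}=\min\{L^x_\nu(a)-L^x_\nu(b_x),\ \rho+2\gamma\},$$
and $\mathcal D_\pi=(f_{x,\pi(x)})_x$. Form $A$ by adding $b_x$ to $C^\pi$ for each $x$ at which the truncation is active. Lemma 4(ii) shows that the total amount truncated is at most $G_\nu(\pi)$. The second condition in (2) is immediate. ∎

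*Proof of Theorem 2(b).* Take $\varepsilon=\Theta(\varepsilon_d)$ from Lemma 4, so that every sequence is admissible. Take $H_\star=\Theta(\gamma K^2/(\varepsilon\sqrt Q))$. Since $Q\le K^2$, we have $W_H=O(\gamma K\sqrt Q)$ for all $H\le H_\star$. Every term in Lemma 6 is then $\widetilde O(K^{1/2}Q^{1/4}\sqrt{\gamma\varepsilon T})$ for large $T$. ∎

### B.2 Arbitrary Contexts in Three Dimensions

Regard $\mathbb R^2$ as a subspace of $\mathbb R^3$. Round contexts to a $1/T$-net $\mathcal X$ of size $O(T^3)$ that avoids the origin. This changes the regret by $O(1)$.

Call vectors $\theta'_a\in\mathbb R^3$ *generic* if no four are coplanar and no two tie at a position. Let $\Pi$ consist of all plans of the form $\pi(x)=\arg\max_{a\in C}\langle\theta'_a,x\rangle$ with generic $\theta'$.

Such a plan is determined by $C$ and by $\binom K2$ halfspace cuts of $\mathcal X$, so $\log|\Pi|=\widetilde O(K^2)$. A sufficiently small perturbation of the true parameters shows that every cache has a plan with the same losses on $\mathcal X$.

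We use two known results.

- *Nets [15].* For $r\ge2$, any $k$ points in $\mathbb R^3$ have a subset $R$ of size $O(r\log r)$ such that every open halfspace missing $R$ contains at most $k/r$ of the points.
- *Cycle separators [14].* Give nonnegative weights to the vertices and faces of an $n$-vertex triangulation of the sphere, none exceeding $2/3$ of the total. Some simple cycle with $O(\sqrt n)$ vertices has at most $2/3$ of the weight strictly on each side.

**Lemma 8 (Cheap cut).** *For $u\ge12$, there is a family $\mathcal H_u$ of subsets of $\mathcal X$, with $\log|\mathcal H_u|=O(u\log u\log|\mathcal X|)$, that has the following property. For every generic set $C$ of $k\ge1$ adapters, there are $X\in\mathcal H_u$, $S\subseteq C$ and $C_0,C_1\subseteq C\setminus S$ such that*
$$|S|=O(u\log u),\qquad|C_0|,|C_1|\le3k/4,\qquad|C_0\cap C_1|\le k/u.$$
*The best adapter of $C$ at position $x$ lies in $S\cup C_0$ if $x\in X$, and in $S\cup C_1$ otherwise.*

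*Proof.* If $k\le4$, take $S=C$ and $C_0=C_1=\emptyset$. Otherwise take a net $R$ with at least four points, for $r=c\,u^2\log u$ and a large constant $c$. Its convex hull $P$ is a simplicial polytope. Discard the adapters in the interior of $P$, which are never best.

*Step 1 (Cycle).* Give each vertex of $P$ weight one. Each adapter outside $P$ adds weight one to a facet that it lies strictly beyond. A facet receives at most $k/r$. Spread extra weight evenly over the vertices to make the total $k$. Let $S$ be the vertex set of a cycle separator. Then $|S|=O(\sqrt{r\log r})=O(u\log u)$, and $|S|/r\le1/u$ when $c$ is large.

*Step 2 (Curve).* For each edge of the cycle, choose a unit vector $n_i$ in the relative interior of its normal cone. Join consecutive $n_i$ by short great-circle arcs. Each arc crosses the normal cone of one vertex in $S$, so the arcs form a simple closed curve $\Gamma$.

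The normal fan is the planar dual of the boundary of $P$. Hence the two sides of $\Gamma$ separate the facet normals, and the normal cones of vertices outside $S$, as the cycle separates those facets and vertices.

*Step 3 (Sides).* Let $h_P$ be the support function of $P$. For $a$ outside $P$, the set
$$U_a=\{x:\langle\theta'_a,x\rangle>h_P(x)\}$$
is a convex cone. It contains the normal of the facet charged by $a$, and every position at which $a$ is best.

Since $h_P$ is linear on the cone over each arc, $U_a$ can meet $\Gamma$ only if it contains some $n_i$. By the net property, at most $|S|k/r\le k/u$ adapters do so. Put these in both $C_0$ and $C_1$. Put every other remaining adapter outside $S$ on its own side. Each side then has at most $2k/3+k/u\le3k/4$ adapters.

*Step 4 (Description).* Positions in the direction of a point of $\Gamma$ are served by $S$ or by $C_0\cap C_1$, so their side is irrelevant. Fix a generic unit vector $o$. For any other position $x$, the side is determined by the parity of the number of arcs crossed on the way from $o$ to $x/\|x\|_2$.

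Arc $i$ is crossed exactly when $x$ lies in the open cone spanned by $n_i$, $n_{i+1}$ and $-o$. Thus $X$ can be taken to be a symmetric difference of $|S|$ intersections of three halfspaces. There are $|\mathcal X|^{O(|S|)}$ such sets. ∎

**Lemma 9 (Planar sketch).** *For $H\le T$, there is an $H$-sketch with $h=\widetilde O(1+\rho/\gamma)$, $W=\widetilde O(\gamma K)$ and $\kappa=O(\log K)$.*

*Proof.* Let $J=\lceil\log_{4/3}K\rceil+2$ and $u=12J\lceil\rho/\gamma\rceil$. Fix a plan $\pi$.

*Step 1 (Tree).* A node $v$ has a region $X_v$, an inherited set $I_v$ and a private set $C_v$, with $\pi(X_v)\subseteq I_v\cup C_v$. The root is $(\mathcal X,\emptyset,C^\pi)$.

If $C_v\ne\emptyset$, apply Lemma 8 to it. The children $v0$ and $v1$ split $X_v$ according to the cut, inherit $I_v\cup S$, and receive the private sets $C_0$ and $C_1$. The tree has at most $J$ depths.

Let $D$ be the set of adapters that are passed to both children at some node. Put
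$$k_v=|C_v|,\qquad s_v=|C_v\cap D|,\qquad c_v=2\gamma k_v+\rho s_v.$$
At each depth, $\sum k_v\le K(1+1/u)^J\le3K$. So there are at most $3JK/u$ duplications in total. An adapter duplicated $n\ge1$ times lies in at most $n+1\le2n$ private sets at one depth. Hence $\sum s_v\le6JK/u$ at each depth, and
$$\sum_vc_v\le7J\gamma K.\tag{4}$$

*Step 2 (Local optima).* Write $L^v_\nu$ for the loss restricted to $X_v$. Define
$$\Phi_v=\min_A\big[L_\nu^v(I_v\cup A)+(\rho+2\gamma)(|A|-k_v)_+\big],\qquad e_v=L^v_\nu(\pi)-\Phi_v.$$
Taking $A=C_v$ shows that $0\le e_v\le L^v_\nu(\pi)$. We claim that, at each depth,
$$\sum_v(e_v-c_v)_+\le G_\nu(\pi).\tag{5}$$

Let $\mathcal V$ be the set of nodes at that depth with $e_v>c_v$. For $v\in\mathcal V$, let $A_v$ attain $\Phi_v$ and put $o_v=(|A_v|-k_v)_+$. Form $A$ from $C^\pi$ by removing every $C_v\setminus D$ and then adding every $A_v$, for $v\in\mathcal V$.

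An adapter in $C_v\setminus D$ is private along a single path from the root. It is therefore inherited only by proper descendants of $v$, and $\pi$ uses it only inside $X_v$. In particular, the removed sets are disjoint. It follows that
$$L_\nu(\pi)-L_\nu(A)\ge\sum_{\mathcal V}\big[e_v+(\rho+2\gamma)o_v\big],$$
$$|A\setminus C^\pi|\le\sum_{\mathcal V}(k_v+o_v),\qquad|A|-K\le\sum_{\mathcal V}(s_v+o_v).$$
Lemma 4(ii) now gives (5).

*Step 3 (Dictionary).* At an internal node, put
$$g_v=\Phi_{v0}+\Phi_{v1}-\Phi_v=e_v-e_{v0}-e_{v1}.$$
Let $f_v$ be $g_v$ clipped to $[-2c_v,2c_v]$. Let $f_0=\Phi_{\rm root}$, which does not depend on $\pi$. Telescoping gives
$$L_\nu(\pi)=f_0+\sum_{\rm internal}g_v+\sum_{\rm leaves}e_v.$$

We have $c_{v0},c_{v1}\le c_v$, so
$$|g_v-f_v|\le\sum_{w\in\{v,v0,v1\}}(e_w-c_w)_+.$$
Leaves have $c_v=0$. By (5), the error in (2) is therefore at most $2JG_\nu(\pi)$. Also $\sum_v|f_v|\le2\sum_ve_v\le2JL_\nu(\pi)$. By (4), we may take $W=14J\gamma K$.

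As a function of $\nu$, the term $f_v$ is determined by the path to $v$, the cuts and sets $S$ on that path (including those at $v$), and the integers $k_v,k_{v0},k_{v1},s_v$. The number of such descriptions is $\exp(\widetilde O(u))$. ∎

*Proof of the upper bound in Theorem 1.* Take $\varepsilon=\Theta(\varepsilon_d)$ from Lemma 4, so that every sequence is admissible. Take $H_\star=\Theta(\gamma K^2/\varepsilon)$. The first term in Lemma 6 is $\widetilde O(\sqrt{\gamma\varepsilon KT})$. By Lemma 9,
$$h_HW_H\min\Big\{\frac{W_HT}H,\kappa\varepsilon T\Big\}=\widetilde O\Big(\gamma K\cdot\varepsilon T+\frac{\varepsilon H}{\gamma K}\cdot\gamma K\cdot\frac{\gamma KT}H\Big)=\widetilde O(\gamma\varepsilon KT).$$
There are $O(\log T)$ timescales. The remaining terms are of lower order for large $T$. ∎

## C Proof of the Lower Bounds in Theorems 1 and 2

Postponing evictions never increases cost, so we assume that all caches have exactly $K$ adapters. All penalties equal $p$. We construct random sequences, which suffices for a minimax lower bound. Unused rounds receive the context $0$.

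### C.1 Libraries from Constraint Systems

A graph is *realized with margin $\Delta$* if its vertices are adapters and the following holds. For every single vertex or edge $e$, there is a context $x_e$ at which the members of $e$ tie for best and all other adapters are worse by at least $\Delta$.

**Lemma 10 (Realization).**

*(i) For $d\ge2$, a perfect matching with $K$ edges can be realized with margin $\Omega(K^{-2/(d-1)})$.*

*(ii) For $d\ge4$, a graph with $N$ vertices and chromatic number $\chi$ can be realized with margin $\Omega(N^{-16\chi/d})$.*

*Proof.* (i) Choose $2K$ unit vectors with pairwise distances at least $r=\Omega(K^{-1/(d-1)})$, such that matched vectors are at distance exactly $r$. The contexts $\theta_a$ and $(\theta_a+\theta_b)/2$ give margin at least $r^2/4$.

(ii) If $d<4\chi$, put $\theta_a=\frac12(t_a,t_a^2,t_a^3,t_a^4)$ with $t_a=a/N$. For $e=\{a,b\}$, allowing $a=b$, use the nonconstant coefficients of $-(t-t_a)^2(t-t_b)^2/16$ as the context. The margin is $\Omega(N^{-4})$.

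If $d\ge4\chi$, give each color class its own orthogonal block of dimension $d'=\lfloor d/\chi\rfloor$. Within each block, use unit vectors at pairwise distances $\Omega(N^{-1/(d'-1)})$. The contexts $\theta_a$ and $(\theta_a+\theta_b)/2$ give margin $\Omega(N^{-4\chi/d})$. ∎

Put $\delta=\min\{p,\Delta\}$. We use two kinds of request.

- The *edge request* $x_{ab}$ has loss zero if $a$ or $b$ is cached. Otherwise it is *missed* and has loss at least $\delta$.
- The *preference for $a$ over its neighbor $b$* is the point of the segment $[x_{ab},x_a]$ at which $b$ is worse than $a$ by exactly $\delta$. It has loss zero if $a$ is cached. Otherwise it is *missed* and has loss at least $\delta$, with equality if $b$ is cached.

Now take a system of two-variable constraints. Suppose its alphabets $\Sigma_w$ have bounded size at least two, each variable occurs in a bounded number of constraints, and $\sum_w(|\Sigma_w|-1)=K$.

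Create an adapter $(w,s)$ for each variable $w$ and value $s\in\Sigma_w$. Join the adapters of each variable into a clique. Also join every pair of values that a constraint forbids. This graph has $O(K)$ vertices and bounded degree, hence bounded chromatic number.

An assignment corresponds to the cache that holds every adapter *except* the chosen values. Conversely, a cache $C$ defines an assignment $A(C)$: each variable takes its first uncached value, or its first value if all are cached. The assignments $A(C)$ and $A(C')$ differ in at most $|C\triangle C'|=2|C'\setminus C|$ variables.

Given targets $\tau_j$ for some Boolean variables, form a weighted list of requests:

- each clique edge, with weight $w_2$;
- each forbidden pair of each constraint, with weight $w_1$;
- for each target, the preference for $(j,-\tau_j)$ over $(j,\tau_j)$, with weight 1.

Here $w_1,w_2$ are constants, so the total weight $Z$ is $\Theta(K)$. Let $M(C)$ be the weight missed by $C$. A request drawn in proportion to weight has expected loss at least $\delta M(C)/Z$. Equality holds if $C$ corresponds to a satisfying assignment.

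**Lemma 11 (Repair).** *For every constant $w_1$, a sufficiently large constant $w_2$ ensures*
$$M(C)\ge w_1\,\mathrm{viol}(A(C))+\#\{j:A(C)_j\ne\tau_j\},$$
*where $\mathrm{viol}$ counts violated constraints.*

*Proof.* The right side is the weight missed by the cache of $A(C)$. Let $f$ be the number of variables with all values cached. Passing from $C$ to the cache of $A(C)$ evicts $f$ adapters. This adds $O((w_1+1)f)$ to the missed weight of constraint and preference requests.

Since $|C|=K$, the other variables have, in total, $f$ uncached values beyond one each. Hence $C$ misses at least $f$ clique edges, whereas the cache of $A(C)$ misses none. ∎

### C.2 The Lower Bound in Theorem 1

*Proof.* Use $K$ unconstrained variables with values $\pm1$. By Lemma 10(i), we may take $\delta=\Theta(\varepsilon_d)$. Use $B=\lfloor T/H\rfloor$ epochs of length $H=\lfloor\gamma Z/(2\delta)\rfloor$. In each epoch, draw independent uniform targets and then draw requests independently from the list.

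Let $C_0$ be the policy's cache in the first round of an epoch. It is independent of that epoch's targets. If the policy makes $n$ further admissions during the epoch, Lemma 11 shows that all its caches satisfy
$$M(C)\ge\#\{j:A(C_0)_j\ne\tau_j\}-2n.$$
Since $2nH\delta/Z\le n\gamma$, the expected cost of the epoch is at least $H\delta K/(2Z)$.

The comparator sets each variable to its majority target. By Khintchine's inequality, its expected loss is lower than the policy's by at least
$$\frac{H\delta}{2Z}K\sqrt{B/2}=\Omega(\delta\sqrt{HT})=\Omega(\sqrt{\gamma\varepsilon_dKT}).\qquad∎$$

### C.3 The Lower Bound in Theorem 2

We use the following published results.

- *Assignment testers [20].* For every Boolean circuit of size $s$, there is a system of $s\operatorname{polylog}s$ two-variable constraints on its inputs and on auxiliary variables over a fixed alphabet. Every accepted input extends to a satisfying assignment. Under any assignment, the fraction of violated constraints is at least a constant times the relative distance of the input from the accepted set.
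- *Codes [24].* There are binary codes $\mathrm{Enc}$ with constant rate, constant relative distance and linear-size encoding circuits.

Let $n$ be a power of two. Let $\mathsf F$ be the $n\times n$ Walsh–Hadamard matrix, so that $\mathsf F^\top=\mathsf F$ and $\mathsf F^2=nI$. Put $\Lambda=8\sqrt{n\log n}$. Call $y\in\{\pm1\}^n$ *flat* if $\|\mathsf Fy\|_\infty\le\Lambda$. Call $(y,z)$ *valid* if $y$ is flat and $z=\mathrm{Enc}(y)$. Distinct valid words differ in at least $c_1n$ places, for a constant $c_1>0$.

**Lemma 12 (Checking flatness).** *There is a system of $n\operatorname{polylog}n$ constraints, with bounded alphabets and degrees, that has two properties. Every valid word extends to a satisfying assignment. Every assignment whose input is at Hamming distance $r$ from the valid words violates at least $c_0r$ constraints, for a constant $c_0>0$.*

*Proof.* By the fast Walsh–Hadamard transform, validity has circuits of size $n\operatorname{polylog}n$. Apply the assignment tester. Repeat its constraints, if necessary, until they outnumber the input bits. This gives both properties, but the degrees may be unbounded.

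Replace each variable by one copy per occurrence, and at least one copy. Join the copies by equality constraints along a bounded-degree expander. Designate one copy of each input variable as the input.

Suppose $f$ copies disagree with the plurality value of their variable. Expansion gives $\Omega(f)$ violated equalities. The plurality input is at distance at least $r-f$ from the valid words, so the plurality assignment violates $\Omega(r-f)$ original constraints. At most $f$ of these become satisfied on the copies. Hence $\Omega(r)$ constraints are violated in total. ∎

**Lemma 13 (Flat vectors follow the noise).** *Let $S_1,\dots,S_n$ be independent, each a sum of $B/n$ independent uniform signs. For large $n$,*
$$\mathbb E\max_{y\text{ flat}}\langle S,\mathsf Fy\rangle=\Omega\big(n\sqrt{B/\log n}\big).$$

*Proof.* Let $v$ be the sign vector of $S$, with ties broken uniformly. It is uniform and independent of $(|S_i|)_i$. Put $\tau=\Lambda/2$. By Hoeffding's inequality, $\|\mathsf Fv\|_\infty\le\tau$ with probability at least $1/2$.

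On this event, draw $y$ with independent coordinates and mean $\mathsf Fv/\tau$. Then $\mathbb E\,\mathsf Fy=n v/\tau$, so $\mathbb E\langle S,\mathsf Fy\rangle=n\|S\|_1/\tau$. Since $n/\tau\le\tau$, Hoeffding's inequality shows that $y$ is flat except with probability $2n^{-7}$. Also $|\langle S,\mathsf Fy\rangle|\le n\|S\|_1$ always. So some flat $y$ attains at least $n\|S\|_1/(2\tau)$.

Off this event, the maximum is nonnegative because the flat vectors form a symmetric set. Finally, $\mathbb E\|S\|_1\ge\sqrt{nB/2}$. ∎

*Proof of Theorem 2(a).* Choose the largest $n$ for which the system of Lemma 12 fits in $K$ slots, and pad it with unconstrained Boolean variables. Then $n=\widetilde\Omega(K)$. Realize its graph by Lemma 10(ii), so that $\delta=\Omega(\min\{p,K^{-c_\star/d}\})$. Set
$$w_1=2/c_0,\qquad H=\Big\lfloor\frac{c_1\gamma nZ}{8\delta\Lambda}\Big\rfloor,\qquad B=n\Big\lfloor\frac T{nH}\Big\rfloor.$$

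Use $B$ epochs of length $H$, cycling through $i=1,\dots,n$. In each epoch, draw a uniform sign $s$ and give $y_j$ the target $s\mathsf F_{ij}$. Draw requests independently from the resulting list. Only $O(K)$ request types occur.

*Step 1 (Loss of a cache).* Let $\bar y(C)$ be the first component of a valid word nearest to the input of $A(C)$. Let $r(C)$ be the distance to that word. The vector $\bar y(C)$ misses exactly $\frac n2-\frac s2(\mathsf F\bar y(C))_i$ targets. By Lemmas 11 and 12,
$$M(C)\ge2r(C)+\Big[\frac n2-\frac s2(\mathsf F\bar y(C))_i-r(C)\Big].\tag{6}$$

*Step 2 (The policy).* Let $C_0$ be the first cache of an epoch, and put $m_0=\frac n2-\frac s2(\mathsf F\bar y(C_0))_i$. Since $C_0$ is independent of $s$, we have $\mathbb Em_0=n/2$. By (6) and flatness, every cache satisfies $M(C)\ge m_0-\Lambda$.

Suppose $|C\triangle C_0|<c_1n/4$. We show that $M(C)\ge m_0$.

- If $r(C)\ge c_1n/4$, this follows from (6), because $c_1n/4\ge\Lambda$ for large $n$.
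- Otherwise $r(C_0)<c_1n/2$, so the two nearest valid words are at distance less than $c_1n$. They therefore coincide, and (6) again gives the claim.

To use any other cache during the epoch, the policy must pay at least $\gamma c_1n/8\ge H\delta\Lambda/Z$ in admissions. This covers the largest possible saving. The expected cost of each epoch is therefore at least $H\delta n/(2Z)$.

*Step 3 (The comparator).* Let $S_i$ be the sum of the signs in epochs with index $i$. Given the signs, the cache of a satisfying assignment with first component $y$ has expected total loss
$$\frac{H\delta}{2Z}\big(Bn-\langle S,\mathsf Fy\rangle\big).$$
By Lemma 13, the expected regret is
$$\Omega\Big(\frac{H\delta n}Z\sqrt{\frac B{\log n}}\Big)=\widetilde\Omega\big(\delta\sqrt{HT}\big)=\widetilde\Omega\big(K^{3/4}\sqrt{\gamma\delta T}\big).\qquad∎$$

## D Proof of Theorem 3

Run the cache game with $\varepsilon=p$ and all loss vectors on the grid of multiples of $1/T$. Property (P) holds, and every sequence is admissible. Neither $\Pi$ nor the sketches depend on the true parameters. Appendix B therefore gives a policy whose regret against $\Pi$, on every fixed sequence, is at most the cache term $R_0$ claimed in the theorem.

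Implement this policy as a Markov chain, using its conditional law of $C_t$ given $C_{t-1}$ and the past requests. On every fixed sequence, this preserves the laws of consecutive pairs of caches, and hence the expected cost. DETOUR+ reports rounded positions and losses, at a total cost of $O(1)$.

*Step 1 (Cache cost).* Condition on the noise array and on the coins used before a period. The probe schedule depends only on the contexts, and the second index is frozen. So all requests reported in the period are determined. After the redraw, the caches have exactly the laws prescribed for that request sequence.

Let $\pi^\star$ be the plan of the best true cache, which is deterministic. The expected game cost exceeds the expected loss of $\pi^\star$ by at most $R_0+\gamma K\lceil T^{2/5}\rceil$.

*Step 2 (Probes).* By the elliptical potential lemma [25], there are $\widetilde O(NT^{2/5})$ probes. Each costs at most $2+p$.

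*Step 3 (Optimism).* With probability at least $1-1/T$, all confidence intervals of [25] hold with radius $\beta=\widetilde O(1+\sigma)$. The failure event contributes $O(1+p)$.

On the confidence event, the optimistic reward of $\pi^\star$ is at least its true reward. On a round without a probe, the policy's optimistic reward exceeds its true reward by at most
$$2\beta\min\big\{T^{-1/5},\ \|x_t\|_{\bar V_{a_t}^{-1}}\big\},$$
where $\bar V_a$ is the design matrix frozen at the start of the period.

Consider the periods in which no design matrix more than doubles its determinant. There, frozen widths are at most $\sqrt2$ times current widths [25, Lemma 12]. By the elliptical potential lemma, these periods contribute $\widetilde O(\beta\sqrt{NT})$. There are $\widetilde O(N)$ other periods, and each contributes $O(\beta T^{2/5})$.

*Step 4 (Collecting terms).* We obtain
$$\mathbb E\,\mathrm{Regret}(T)\le R_0+\widetilde O\Big((1+\sigma)\sqrt{NT}+\big[N(1+\sigma+p)+\gamma K\big]T^{2/5}\Big).$$
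For large $T$, the last term is absorbed. ∎
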